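# Strong duality and geodesic convexity for nondegenerate classes of continuous optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider all inequality constrained problems that can be assembled, by nonnegative combinations and substitution of variables, from a family of continuous functions whose variables range over a connected open subset of $\mathbb R^d$. We assume a nondegeneracy condition on the members of one variable. We prove that Lagrange duality holds for all such problems with a Slater point and a compact feasible set if and only if the family is nearly convex with respect to some binary operation. This in turn holds if and only if the family is convex along one system of curves which joins any two points and is closed under affine reparametrization. The Fenchel and Fenchel-Lagrange duals, formed with separable dual variables, are then exact as well.

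**Key Words.** Nearly convex function, geodesic convexity, strong duality, Fenchel-Lagrange dual.

## 1. Introduction

In Ref. 1 Boţ, Kassay and Wanka studied the Lagrange, Fenchel and Fenchel-Lagrange duals (see Ref. 2) of a constrained problem. Under regularity conditions they proved that all four optimal values agree when the data are nearly convex, that is, satisfy Jensen's inequality for a single weight. However, a continuous nearly convex function on a convex set is convex. For such data the question behind their work therefore remains: how far can convexity be weakened without losing strong duality?

Many sufficient conditions are known. Lagrange multipliers exist for convexlike data (Fan, Ref. 3; Frenk and Kassay, Ref. 4), for data satisfying Jensen's inequality with respect to an abstract operation (Páles, Ref. 5), for problems that become convex after a change of variables (Ben-Tal, Ref. 6; Li et al., Ref. 7), and for geodesically convex problems (Rapcsák, Ref. 8). A single problem may have no duality gap for accidental reasons. Convex, geometric and geodesically convex programming offer more: duality persists when functions are added, applied to other variables, or used in any number of constraints.

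We determine which classes have this property. Let $\Gamma$ be a family of continuous functions, each of whose variables ranges over a connected open set $D\subseteq\mathbb R^d$. We assume that $\Gamma$ is *nondegenerate*. This means that every displacement in $D$, finite or infinitesimal, increases some $C^2$ member of one variable, and that some member of one variable has compact level sets. For the problems generated by $\Gamma$ which have a Slater point and a compact feasible set, Theorem 3.2 shows that the following are equivalent:

- there is never a Lagrange duality gap;
- strong duality always holds for all three duals, with separable functions in place of linear forms;
- local solutions are always global;
- $\Gamma$ is nearly convex with respect to some binary operation on $D$;
- $\Gamma$ is convex along a system of $C^1$ curves which joins any two points of $D$ and is closed under affine reparametrization.

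Thus near convexity, with the operation left free, is necessary, and it produces a geometry on $D$. For $d=1$ this geometry is a change of variable. For $d=3$ it need not come from a change of variables, a Riemannian metric or an affine connection. If the conditions fail, the class contains an NP-hard feasibility problem, and Fenchel duality also fails unless all members of $\Gamma$ are separable.

The closest earlier results come from two other areas. Describing a class by the operations that preserve it is a standard method in constraint satisfaction. Kolmogorov, Thapper and Živný (Ref. 9) used it to characterize exact linear relaxations on finite domains. Bodirsky, Jonsson and von Oertzen (Ref. 10) obtained hardness from nonconvex semialgebraic constraints when all linear constraints are available. Subsections 3.1 and 3.2 adapt these ideas to a setting with no linear functions.

In metric geometry, Descombes and Lang (Ref. 11) and Basso (Ref. 12) improved given systems of geodesics with respect to one function, the distance. The difficulty there, as here, is to have convexity together with invariance under passing to subarcs. We achieve both by taking limits of solutions of a nonlocal equation whose kernel is homogeneous and whose order tends to two. This device is suggested by fractional harmonic maps (Ref. 13) and by the limit theorem of Bourgain, Brezis and Mironescu (Ref. 14).

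Section 2 introduces the classes and the dual problems. In Section 3 we derive near convexity from duality, construct the curves, and combine the two steps.

## 2. Classes of constrained problems and their conjugate duals

**2.1. Problem formulation.** Let $D\subseteq\mathbb R^d$ be nonempty, open and connected. Let $\Gamma$ be a family of continuous functions $f:D^n\to\mathbb R$, where $n$ may depend on $f$. A *variable* always means an element of $D$. We write $\Gamma_0$ for the set of members of $\Gamma$ which have one variable and are of class $C^2$.

**Definition 2.1.** The family $\Gamma$ is *nondegenerate* if

(A1) for all $a\ne b$ in $D$ there is $\varphi\in\Gamma_0$ with $\varphi(b)>\varphi(a)$;

(A2) for all $a\in D$ and $v\in\mathbb R^d\setminus\{0\}$ there is $\varphi\in\Gamma_0$ with $\nabla\varphi(a)^Tv>0$;

(A3) $\Gamma$ contains a function $\rho:D\to\mathbb R$ all of whose level sets $\{\rho\le\beta\}$ are compact.

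*From now on $\Gamma$ is nondegenerate.* It suffices, for instance, that $\Gamma$ contains one of the following:

- the linear forms and $|a|^2$ on $\mathbb R^d$;
- the functions $a$, $1/a$ and $a+1/a$ on $(0,\infty)$;
- the squared distances to the points of a Hadamard manifold, written in a global chart.

Let $\langle\Gamma\rangle_N$ be the convex cone of all finite sums
$$F(x_1,\dots,x_N)=c+\sum_l\lambda_l f_l(x_{i(l,1)},\dots,x_{i(l,n_l)}),\qquad c\in\mathbb R,\ \lambda_l\ge0,\ f_l\in\Gamma,$$
where indices may be repeated. A *$\Gamma$-problem* is a problem
$$(P)\qquad \inf_{x\in G}f(x),\qquad G=\{x\in D^N:g(x)\le0\},$$
with $g=(g_1,\dots,g_k)^T$ and $f,g_1,\dots,g_k\in\langle\Gamma\rangle_N$, for arbitrary $N$ and $k$. Its optimal value is $v(P)$.

**Definition 2.2.** A $\Gamma$-problem is *regular* if $G$ is compact and all $g_l$ are negative at some common point.

Below, $C$ denotes positive constants which may change from line to line.

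**Lemma 2.1.** For every compact $K\subseteq D$ there are a finite set $\Gamma_K\subseteq\Gamma_0$ and a constant $C$ such that, for $a,b\in K$ and $v\in\mathbb R^d$,
$$|v|\le C\max_{\varphi\in\Gamma_K}\nabla\varphi(a)^Tv,\qquad |b-a|\le C\max_{\varphi\in\Gamma_K}[\varphi(b)-\varphi(a)].\tag{1}$$

**Proof.** The first inequality follows from (A2) and the compactness of $K\times\{|v|=1\}$. By Taylor's formula it gives the second one when $|b-a|$ is smaller than some $\delta>0$. The remaining pairs form a compact set, which by (A1) is covered after adding finitely many functions to $\Gamma_K$. □

**2.2. The three dual problems.** A function $u:D^N\to\mathbb R$ is *separable* if $u(x)=\sum_iu_i(x_i)$ for some functions $u_i:D\to\mathbb R$. Following Moreau's generalized conjugation (Ref. 15), put $f^*(u)=\sup_{D^N}(u-f)$. With $u$ separable and $q\in\mathbb R^k_+$, consider
$$(D_L)\qquad\sup_q\ \inf_{D^N}\,(f+q^Tg),$$
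$$(D_F)\qquad\sup_u\ \{-f^*(u)+\inf_Gu\},$$
$$(D_{FL})\qquad\sup_{u,q}\ \{-f^*(u)+\inf_{D^N}(u+q^Tg)\}.$$
Restricting $u$ to linear forms gives the duals of Refs. 1 and 2. Remark 3.1 explains why we allow more.

For all $u$ and $q$ we have $-f^*(u)\le f-u$ on $D^N$ and $q^Tg\le0$ on $G$. Hence the objective of $(D_{FL})$ at $(u,q)$ is at most that of $(D_L)$ at $q$, and at most that of $(D_F)$ at $u$. Neither of the latter exceeds $v(P)$. In particular,
$$v(D_{FL})\le v(D_L)\le v(P),\qquad v(D_{FL})\le v(D_F)\le v(P).\tag{2}$$

## 3. Characterization of the classes with strong duality

**3.1. Nearly convex and geodesically convex families.** An *operation* is any map $\circ:D\times D\to D$. It acts on $D^n$ by $(x\circ y)_i=x_i\circ y_i$. No continuity or algebraic law is required.

**Definition 3.1.** The family $\Gamma$ is *nearly convex* if there are an operation $\circ$ and $\alpha\in(0,1)$ such that
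$$f(x\circ y)\le\alpha f(x)+(1-\alpha)f(y)\tag{3}$$
for every $f\in\Gamma$ and all $x,y$ in its domain.

The inequality used in Ref. 1 is the case $a\circ b=\alpha a+(1-\alpha)b$.

**Definition 3.2.** A *geodesic system* on $D$ is a set $\mathcal C$ of $C^1$ curves $[0,1]\to D$ such that

(G1) for all $a,b\in D$ some $\gamma\in\mathcal C$ has $\gamma(0)=a$ and $\gamma(1)=b$;

(G2) if $\gamma\in\mathcal C$ and $t_0,t_1\in[0,1]$, then $t\mapsto\gamma((1-t)t_0+tt_1)$ belongs to $\mathcal C$.

The family $\Gamma$ is *$\mathcal C$-convex* if $t\mapsto f(\gamma^1(t),\dots,\gamma^n(t))$ is convex for every $f\in\Gamma$ and all $\gamma^1,\dots,\gamma^n\in\mathcal C$.

Both (3) and $\mathcal C$-convexity pass from $\Gamma$ to $\langle\Gamma\rangle_N$. For $x,y\in D^N$ and $\theta\in[0,1]$ define
$$Z_\theta(x,y)=\{z\in D^N:F(z)\le(1-\theta)F(x)+\theta F(y)\ \ \forall F\in\langle\Gamma\rangle_N\},$$
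$$H(x,y)=\{z\in D^N:F(z)\le\max\{F(x),F(y)\}\ \ \forall F\in\langle\Gamma\rangle_N\}.$$
These sets are compact, because $\sum_i\rho(z_i)$ has compact level sets.

**Lemma 3.1.** Let $x,y\in D^N$.

(i) $Z_0(x,y)=\{x\}$ and $Z_1(x,y)=\{y\}$. If $x\neq y$, then $x\in Z_\theta(x,y)$ only for $\theta=0$, and $y\in Z_\theta(x,y)$ only for $\theta=1$.

(ii) $H(x,y)=\bigcup_{\theta\in[0,1]}Z_\theta(x,y)$.

(iii) If $U\supseteq H(x,y)$ is open, there are $g_1,\dots,g_k\in\langle\Gamma\rangle_N$, negative at $x$ and at $y$, such that $\{g\le0\}$ is a compact subset of $U$.

**Proof.** Part (i) follows from (A1).

For (ii), the inclusion $\supseteq$ is clear. Let $z\in H(x,y)$. The vectors $(F(x)-F(z),F(y)-F(z))$ form a convex cone in $\mathbb R^2$ which misses the open negative quadrant. A separating vector can be normalized to $(1-\theta,\theta)$ with $\theta\in[0,1]$, and then $z\in Z_\theta(x,y)$.

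For (iii), consider all functions $F-\max\{F(x),F(y)\}-\varepsilon$ with $\varepsilon>0$. The sets where they are nonpositive are closed in $D^N$, one of them is compact, and their intersection is $H(x,y)$. So finitely many of them, including the compact one, have their intersection in $U$. □

**Definition 3.3.** Two distinct points $x,y\in D^N$ form an *isolated pair* if $H(x,y)=\{x,y\}$.

**Lemma 3.2.** The family $\Gamma$ is nearly convex if and only if no power $D^N$ contains an isolated pair. In this case all sets $Z_\theta(x,y)$ are nonempty, and (3) holds with $\alpha=1/2$ for a suitable operation.

**Proof.** If (3) holds and $x\ne y$, then $x\circ y\in Z_{1-\alpha}(x,y)$. By Lemma 3.1 this is a third point of $H(x,y)$.

Conversely, suppose there is no isolated pair. We argue as in Menger's construction of metric segments. The set of $\theta$ with $Z_\theta(x,y)\neq\emptyset$ contains $0$ and $1$, and it is closed by compactness. Suppose $(\theta_0,\theta_1)$ is a component of its complement. Choose $z^0\in Z_{\theta_0}(x,y)$ and $z^1\in Z_{\theta_1}(x,y)$.

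Some $Z_\eta(z^0,z^1)$ with $0<\eta<1$ is nonempty. This is trivial if $z^0=z^1$, and otherwise follows from Lemma 3.1, since the pair is not isolated. But this set lies in $Z_{(1-\eta)\theta_0+\eta\theta_1}(x,y)$, a contradiction.

We look for $\circ$ in the compact space $\prod_{(a,b)\in D^2}Z_{1/2}(a,b)$. Each instance of (3) with $\alpha=1/2$ defines a closed subset. Finitely many instances involve only finitely many distinct pairs $(a_1,b_1),\dots,(a_N,b_N)$. They are all satisfied if we set $a_l\circ b_l=z_l$, where $z\in Z_{1/2}((a_l)_l,(b_l)_l)$. The finite intersection property completes the proof. □

**3.2. Duality gaps caused by an isolated pair.** An isolated pair behaves like a Boolean variable. The next result lists the consequences.

**Proposition 3.1.** Suppose that $\Gamma$ is not nearly convex. Then the following hold.

(i) Some regular $\Gamma$-problem has $v(D_L)<v(P)$.

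(ii) Some regular $\Gamma$-problem has a local solution which is not global.

(iii) If $\Gamma$ has a nonseparable member, some regular $\Gamma$-problem has $v(D_F)<v(P)$.

(iv) There is a finite set $\Gamma'\subseteq\bigcup_N\langle\Gamma\rangle_N$ for which it is NP-hard to decide the solvability of systems of inequalities $F(x_{i_1},\dots,x_{i_n})\le0$ with $F\in\Gamma'$.

**Proof.** Let $w,w'\in D^N$ be an isolated pair. By (A1) there are $A,B\in\langle\Gamma\rangle_N$ with
$$A(w)=B(w')=0,\qquad A(w')=B(w)=1.$$
Take open neighborhoods $U$ of $w$ and $U'$ of $w'$ on which $A$ and $B$ differ from these values by less than $1/10$. They are disjoint. Let $g$ be given by Lemma 3.1 (iii) for $U\cup U'$, and put $G_0=\{g\le0\}$.

(i) Minimize $A$ subject to $g\le0$ and $B-1/2\le0$. The point $w'$ is a Slater point. All feasible points lie in $U'$, so $v(P)\ge9/10$. For any multipliers, the mean of the Lagrangian at $w$ and $w'$ is at most $1/2$. Hence $v(D_L)\le1/2$.

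(ii) A minimizer of $A$ on the compact set $G_0\cap U'=G_0\setminus U$ is a local minimizer on $G_0$, but not a global one.

(iii) Let $f\in\Gamma$ be nonseparable. There are points $x,y$ and an index $i$ such that exchanging $x_i$ and $y_i$ gives points $x',y'$ with
$$f(x)+f(y)\ne f(x')+f(y').$$
Indeed, otherwise the increment of $f$ in each variable would be independent of the other variables, and $f$ would be separable.

By symmetry we may assume that the left side is larger. Since $x\ne y$, (A1) allows us to add a nonnegative multiple of a function of one variable so that $f(x)=f(y)=:c$. This preserves the difference of the two sides. Thus $\frac12[f(x')+f(y')]=c-2\varepsilon$ with $\varepsilon>0$.

The points $(x,w)$ and $(y,w')$ form an isolated pair. Indeed, a point of $H((x,w),(y,w'))$ lies in some $Z_\theta$, and its last block is $w$ or $w'$. By Lemma 3.1 (i), this forces $\theta\in\{0,1\}$.

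Lemma 3.1 (iii) now gives a regular problem with objective $f$ for which both points are feasible and $v(P)\ge c-\varepsilon$. Every separable $u$ satisfies
$$u(x,w)+u(y,w')=u(x',w)+u(y',w').$$
Bound $\inf(f-u)$ by the mean over $(x',w),(y',w')$, and $\inf_Gu$ by the mean over $(x,w),(y,w')$. This gives $v(D_F)\le c-2\varepsilon$.

(iv) Given a 3-SAT formula, attach to every Boolean variable a block of $N$ variables subject to $g\le0$. Read $U$ as true and $U'$ as false. For every clause require that a sum of three terms be at most $5/2$, where a positive literal contributes $A$ of its block and a negative literal contributes $B$.

A satisfying assignment gives a solution with all blocks equal to $w$ or $w'$. Conversely, three false literals contribute more than $27/10$, so every solution gives a satisfying assignment. Only finitely many constraint functions are used. □

**3.3. Regularity of nearly convex families.** In this subsection and the next, $\Gamma$ is nearly convex, and $\circ$ satisfies (3) with $\alpha=1/2$.

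**Lemma 3.3.** For every compact $K\subseteq D$ there is $C$ such that
$$|z-(1-\theta)x-\theta y|\le C\theta|x-y|^2\tag{4}$$
for all $x,y\in K^N$, $\theta\in[0,1]$ and $z\in Z_\theta(x,y)$.

**Proof.** Since $z_i\in Z_\theta(x_i,y_i)$, we may take $N=1$. Choose $\delta>0$ and a compact $K'\subseteq D$ containing $\{\rho\le\max_K\rho\}$ and the closed $\delta$-neighborhood of $K$. Then $z\in K'$. Put $m=(1-\theta)x+\theta y$.

If $|x-y|\le\delta$, Taylor's formula gives, for $\varphi\in\Gamma_{K'}$,
$$\varphi(z)\le(1-\theta)\varphi(x)+\theta\varphi(y)\le\varphi(m)+C\theta|x-y|^2,$$
and (1) yields (4). If $|x-y|>\delta$, then $\varphi(z)-\varphi(x)\le C\theta$, so $|z-x|\le C\theta$ by (1). Also $|m-x|\le C\theta$, and (4) follows. □

**Lemma 3.4.** Let $F\in\langle\Gamma\rangle_N$. Then $F$ is locally Lipschitz, and near each point $F+C|\cdot|^2$ is convex for some $C$. For every compact $K\subseteq D$ there are $C$ and vectors $p(x)$ with $|p(x)|\le C$ such that
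$$F(z)\ge F(x)+p(x)^T(z-x)-C|z-x|^2,\qquad x,z\in K^N.\tag{5}$$

**Proof.** Fix $x^0\in D^N$. Choose $\delta>0$ so small that the closed ball of radius $2\delta$ about $x^0$ lies in $D^N$, and (4) holds on it with $C\delta\le1/2$. Let $|F|\le M$ on this ball, and let $x,x'$ be within $\delta/2$ of $x^0$.

Given $\xi$ with $0<|\xi-x'|\le\delta$, put $\theta=|\xi-x'|/\delta$ and $y=\xi+(x'-\xi)/\theta$. Then $\xi$ and $y$ lie in the ball, $|y-\xi|=\delta$, and $(1-\theta)\xi+\theta y=x'$. Any $z\in Z_\theta(\xi,y)$ therefore satisfies
$$|z-x'|\le\tfrac12|\xi-x'|,\qquad F(z)\le F(\xi)+2M|\xi-x'|/\delta.$$
Start with $\xi=x$ and repeatedly replace $\xi$ by $z$. By continuity, $F(x')\le F(x)+4M|x-x'|/\delta$. So $F$ is locally Lipschitz.

For $x,y$ near $x^0$ and $z\in Z_{1/2}(x,y)$, inequality (4) now gives
$$F\Big(\frac{x+y}2\Big)\le F(z)+C|x-y|^2\le\frac{F(x)+F(y)}2+C|x-y|^2.$$
Hence $F+4C|\cdot|^2$ is continuous and midpoint convex near $x^0$, and so convex there. Its subgradients, together with a finite covering of $K^N$, give (5) when $|z-x|$ is below a fixed positive number. For the other pairs it suffices to enlarge $C$. □

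The operation may be discontinuous, even nonmeasurable. We replace it by a set-valued map, as is customary for discontinuous differential equations. Let $M(a,b)$ be the set of all limits of sequences $a_l\circ b_l$ with $(a_l,b_l)\to(a,b)$, and put
$$S(a,b)=\tfrac12\operatorname{co}M(a,b)+\tfrac12\operatorname{co}M(b,a).$$

**Lemma 3.5.** The map $S$ is symmetric and upper semicontinuous, with nonempty compact convex values. For every compact $K\subseteq D$ there is $C$ with
$$\Big|z-\frac{a+b}2\Big|\le C|a-b|^2,\qquad a,b\in K,\ z\in S(a,b).\tag{6}$$
Moreover, for $f\in\Gamma$ there are $C$ and vectors $p(x)$ with $|p(x)|\le C$ such that
$$\frac{f(x^-)+f(x^+)}2-f(x)\ge p(x)^T(z-x)-C\Big(\Big|\frac{x^-+x^+}2-x\Big|+|x^+-x^-|^2\Big)^2\tag{7}$$
whenever $x,x^-,x^+\in K^n$ and $z_i\in S(x_i^-,x_i^+)$ for all $i$.

**Proof.** By (A3) and continuity, $M(a,b)$ is a nonempty subset of $Z_{1/2}(a,b)$. The map $M$ is locally bounded and has a closed graph. By Carathéodory's theorem the same is true of $S$, which gives the first assertion. Inequality (6) follows from (4).

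Let $z\in\prod_iM(x_i^-,x_i^+)$. Choosing approximating sequences for each $i$ and passing to the limit in (3), we get $f(z)\le\frac12[f(x^-)+f(x^+)]$. Now (7) follows from (4) and from (5), applied on $\{\rho\le\max_K\rho\}$.

The same argument works for $z\in\prod_iM(x_i^+,x_i^-)$. Since (7) is affine in $z$, it extends to the convex hulls of both products and to their mean. □

**3.4. Construction of the geodesic system.** Heuristically, the curves should satisfy $\gamma(t)=\gamma(t-r)\circ\gamma(t+r)$. This cannot in general hold for all $r$, while imposing it for one $r$ is not compatible with (G2). We impose it on average, with a homogeneous weight in $r$ which concentrates at zero.

For integers $j\ge5$ let
$$\mu_j(dr)=j^{-1}r^{1/j-1}\,dr\quad\text{on }(0,1].$$
This is a probability measure, and $\mu_j((0,\delta])=\delta^{1/j}\to1$ for every $\delta\in(0,1]$. Write
$$\Delta_rh(t)=\frac{h(t-r)+h(t+r)}2-h(t),\qquad \Sigma=\{(t,r):0<r\le\min\{t,1-t\}\}.$$
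Fix a free ultrafilter $\mathcal U$ on the indices. The phrase "for almost all $j$" means for all $j$ in a member of $\mathcal U$. A bounded sequence in the Hölder space $C^{1,1/4}[0,1]$ is relatively compact in $C^1[0,1]$, and so has a limit there along $\mathcal U$.

**Definition 3.4.** A curve $\gamma$ is *admissible* if it is the limit in $C^1$, along $\mathcal U$, of curves $\gamma_j$ defined for almost all $j$ and having the following properties.

(i) The $\gamma_j$ take values in one compact subset of $D$ and are bounded in $C^{1,1/4}[0,1]$.

(ii) There are measurable functions $z_j$ with $z_j(t,r)\in S(\gamma_j(t-r),\gamma_j(t+r))$ a.e. on $\Sigma$, such that for every $\delta\in(0,1/2)$
$$\lim_{\mathcal U}\ \limsup_{\eta\downarrow0}\int_\delta^{1-\delta}\Big|\int_\eta^\delta\frac{z_j(t,r)-\gamma_j(t)}{r^2}\,\mu_j(dr)\Big|\,dt=0.\tag{8}$$

**Lemma 3.6.** The admissible curves satisfy (G2). If $\gamma^1,\dots,\gamma^n$ are admissible and $f\in\Gamma$, then $h(t)=f(\gamma^1(t),\dots,\gamma^n(t))$ is convex.

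**Proof.** Constant curves are admissible, since $S(a,a)=\{a\}$ by (6). If $\lambda=t_1-t_0\ne0$, use the data
$$\gamma_j(t_0+\lambda t),\qquad z_j(t_0+\lambda t,|\lambda|r).$$
The required inclusion holds by the symmetry of $S$. The map $t\mapsto t_0+\lambda t$ sends $[\delta,1-\delta]$ into $[|\lambda|\delta,1-|\lambda|\delta]$. By the homogeneity of $\mu_j$, the new double integral in (8) is at most $|\lambda|^{1-1/j}$ times the old one with $(\delta,\eta)$ replaced by $(|\lambda|\delta,|\lambda|\eta)$. This proves (G2).

For the second assertion, let $\gamma_j$ and $z_j$ denote the $n$-tuples of approximating data, and put $h_j(t)=f(\gamma_j(t))$. We have $|\Delta_r\gamma_j|\le Cr^{5/4}$ and $|\gamma_j(t+r)-\gamma_j(t-r)|\le Cr$. Therefore (7) gives
$$\Delta_rh_j(t)\ge p(\gamma_j(t))^T\big(z_j(t,r)-\gamma_j(t)\big)-Cr^{5/2}.$$
The bounded vector $p(\gamma_j(t))$ does not depend on $r$, and $\int r^{1/2}d\mu_j\le2/j$. Hence, for a.e. $t\in[\delta,1-\delta]$,
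$$\int_\eta^\delta\frac{\Delta_rh_j(t)}{r^2}\,d\mu_j\ge-C\Big|\int_\eta^\delta\frac{z_j(t,r)-\gamma_j(t)}{r^2}\,d\mu_j\Big|-\frac Cj .$$
Multiply by a smooth function $\zeta\ge0$ supported in $[\delta,1-\delta]$ and integrate. For $r\le\delta$ we have $\int\zeta\,\Delta_rh_j=\int h_j\,\Delta_r\zeta$. Letting $\eta\downarrow0$ and using (8), we obtain
$$\lim_{\mathcal U}\int_0^1h_j(t)\int_0^\delta\frac{\Delta_r\zeta(t)}{r^2}\,d\mu_j\,dt\ge0.$$
The inner integral tends uniformly to $\zeta''/2$, and $h_j\to h$ uniformly along $\mathcal U$. Thus $\int h\zeta''\ge0$ for all such $\zeta$ and $\delta$, so the continuous function $h$ is convex. □

It remains to join two given points. We begin with the linear part of (8). Put
$$c_j(l)=\int_0^1\frac{1-\cos\pi lr}{r^2}\,\mu_j(dr),\qquad l=1,2,\dots$$
Since $1-\cos\pi lr\ge2l^2r^2$ for $r\le1/l$, we have $c_j(l)\ge2l^{2-1/j}\ge2l^{9/5}$. For $w=\sum_lw_l\sin\pi lt$ in $L^2(0,1;\mathbb R^d)$ define
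$$R_jw(t)=\sum_l\frac{w_l}{c_j(l)}\sin\pi lt,\qquad t\in\mathbb R.$$
This function vanishes at $0$ and $1$. The $C^{1,1/4}$ norm of $\sin\pi lt$ is at most $Cl^{5/4}$, and $\sum_ll^{-11/10}<\infty$. So the Cauchy-Schwarz inequality gives
$$\|R_jw\|_{C^{1,1/4}}\le C\|w\|_{L^2},\tag{9}$$
with $C$ independent of $j$. Since $\Delta_r\sin\pi lt=-(1-\cos\pi lr)\sin\pi lt$, Parseval's identity and dominated convergence show that
$$\int_\eta^1\frac{\Delta_rR_jw}{r^2}\,d\mu_j\longrightarrow-w\quad\text{in }L^2(0,1)\text{ as }\eta\downarrow0.\tag{10}$$

Fix a compact $K\subseteq D$ and $L>0$. Let $X$ be the set of $C^1$ curves $\gamma:[0,1]\to K$ with $|\gamma'|\le L$. For $\gamma\in X$ let $N_j(\gamma)$ consist of all functions $R_jw$, where
$$w(t)=\int_0^{\min\{t,1-t\}}e(t,r)\,\mu_j(dr)$$
and $e$ is a measurable function satisfying
$$\frac{\gamma(t-r)+\gamma(t+r)}2+r^2e(t,r)\in S(\gamma(t-r),\gamma(t+r))\quad\text{a.e. on }\Sigma.\tag{11}$$

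**Lemma 3.7.** (i) The map $N_j$ has nonempty convex values and a closed graph in $X\times C^1$. With $C$ independent of $j$,
$$\|\omega\|_{C^{1,1/4}}\le C\|\gamma'\|_\infty^2\qquad\text{for }\omega\in N_j(\gamma).\tag{12}$$

(ii) Suppose that, for almost all $j$, we have $\gamma_j\in X$ and $\gamma_j-\ell_j\in N_j(\gamma_j)$ with $\ell_j$ affine. Then $\gamma_j$ converges along $\mathcal U$, in $C^1$, to an admissible curve.

**Proof.** (i) The measurable selection theorem gives solutions $e$ of (11), and they form a convex set. By (6), $|e|\le C\|\gamma'\|^2_\infty$. Thus (12) follows from (9).

Let $\gamma_l\to\gamma$ and $\omega_l\to\omega$ in $C^1$, where $\omega_l\in N_j(\gamma_l)$ comes from $e_l$. A subsequence of $(e_l)$ converges weakly in $L^2(\Sigma,dt\otimes\mu_j)$ to some $e$. By Mazur's lemma, suitable convex combinations of its tails converge to $e$ a.e. Since $S$ is upper semicontinuous with closed convex values, $e$ satisfies (11). The map $e\mapsto R_jw$ is linear and bounded, so it sends $e$ to $\omega$. Hence $\omega\in N_j(\gamma)$.

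(ii) Write $\gamma_j=\ell_j+\omega_j$, where $\omega_j=R_jw_j$ comes from $e_j$. The function $\ell_j$ has the same endpoints as $\gamma_j$. So by (12) the $\gamma_j$ are bounded in $C^{1,1/4}$.

Let $z_j$ be the left side of (11) for $\gamma_j$ and $e_j$. On $\Sigma$ we have
$$\frac{z_j(t,r)-\gamma_j(t)}{r^2}=\frac{\Delta_r\omega_j(t)}{r^2}+e_j(t,r).$$
By (10), as $\eta\downarrow0$ the inner integral in (8) converges in $L^2(\delta,1-\delta)$ to
$$-\int_\delta^1\frac{\Delta_r\omega_j(t)}{r^2}\,d\mu_j-\int_\delta^{\min\{t,1-t\}}e_j(t,r)\,d\mu_j,$$
because the terms $-w_j$ and $w_j$ cancel. The norm of this expression is at most $C\delta^{-2}(1-\delta^{1/j})$, which tends to zero. □

The next estimate supplies the a priori bound for a continuation argument.

**Lemma 3.8.** Let $K\subseteq D$ be compact, and let $\gamma:[0,1]\to K$ be a $C^1$ curve along which every $\varphi\in\Gamma_0$ is convex. Then
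$$\|\gamma'\|_\infty\le C|\gamma'(0)|,\qquad|\gamma'(0)|\le C\max_{\varphi\in\Gamma_K}[\varphi(\gamma(1))-\varphi(\gamma(0))],$$
where $C$ depends only on $K$ and $\Gamma$.

**Proof.** Put $h_\varphi(t)=\varphi(\gamma(t))$ for $\varphi\in\Gamma_K$. By (1) and convexity,
$$|\gamma'(t)|\le C\max_\varphi(-h_\varphi'(t))\le C\max_\varphi(-h_\varphi'(0))\le C|\gamma'(0)|.$$
Likewise, $|\gamma'(0)|\le C\max_\varphi h_\varphi'(0)\le C\max_\varphi[h_\varphi(1)-h_\varphi(0)]$. □

We also need the Leray-Schauder degree for set-valued maps.

**Lemma 3.9.** (see Cellina and Lasota (Ref. 16), Ma (Ref. 17)). Let $\Omega$ be a bounded open subset of a Banach space. Consider set-valued maps $T$ from $\operatorname{cl}\Omega$ into this space with nonempty convex values, closed graph, relatively compact range and no fixed point on $\partial\Omega$. There is an integer $\deg(T,\Omega)$ with the following properties.

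(i) A constant map with value in $\Omega$ has degree one, and a map of nonzero degree has a fixed point.

(ii) If all fixed points lie in an open set $B\subseteq\Omega$, then $\deg(T,\Omega)=\deg(T,B)$.

(iii) If $T_\tau$, $\tau\in[0,1]$, has the above properties jointly in $\tau$ and its argument, then $\deg(T_\tau,\Omega)$ does not depend on $\tau$.

We can now pass from an operation to a geodesic system.

**Theorem 3.1.** Let $\Gamma$ be a nondegenerate family of continuous functions on powers of a connected open set $D\subseteq\mathbb R^d$. If $\Gamma$ is nearly convex, then it is $\mathcal C$-convex for some geodesic system $\mathcal C$.

**Proof.** Let $\mathcal C$ be the set of admissible curves. By Lemma 3.6 only (G1) has to be proved.

Given $a,b\in D$, choose a continuous path $b_\tau$ in $D$ with $b_0=a$ and $b_1=b$. Take $\beta>\max_\tau\rho(b_\tau)$ and $K=\{\rho\le\beta\}$. An admissible curve from $a$ to $b_\tau$ stays in $\{\rho<\beta\}$, because $\rho$ is convex along it. By Lemma 3.8 its speed is smaller than a number $L$ independent of the curve and of $\tau$. So it belongs to the bounded open set
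$$\Omega=\{\gamma\in C^1([0,1];\mathbb R^d):\ \gamma([0,1])\subseteq\{\rho<\beta\},\ \|\gamma'\|_\infty<L\}.$$
Lemma 3.8 also shows that the only admissible curve from $a$ to $a$ is constant.

Since $\operatorname{cl}\Omega\subseteq X$, we may define on $\operatorname{cl}\Omega$
$$T_{j,\tau}(\gamma)=\ell_\tau+N_j(\gamma),\qquad\ell_\tau(t)=(1-t)a+tb_\tau.$$
By Lemma 3.7 (i), this homotopy has nonempty convex values, closed graph and relatively compact range.

Let $B\subseteq\Omega$ be the open $C^1$ ball of radius $\varepsilon$ about the constant curve $a$. By (12), on $\operatorname{cl}B$ all elements of $N_j(\gamma)$ have norm at most $C\varepsilon^2$. Fix $\varepsilon$, independently of $j$, with $C\varepsilon<1$. Then no map $a+\lambda N_j$ with $0\le\lambda\le1$ has a fixed point on $\partial B$. Hence $\deg(T_{j,0},B)=1$.

We claim that for almost all $j$ no $T_{j,\tau}$ has a fixed point on $\partial\Omega$, and $T_{j,0}$ has none in $\operatorname{cl}\Omega\setminus B$. Otherwise one of these two statements fails for almost all $j$. Lemma 3.7 (ii) then gives either an admissible curve in $\partial\Omega$ from $a$ to some $b_\tau$, or an admissible curve outside $B$ from $a$ to $a$. Both have been excluded.

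For almost all $j$, Lemma 3.9 now yields
$$\deg(T_{j,1},\Omega)=\deg(T_{j,0},\Omega)=\deg(T_{j,0},B)=1.$$
Thus $T_{j,1}$ has a fixed point $\gamma_j$, and this curve joins $a$ to $b$. By Lemma 3.7 (ii), the limit of these curves is admissible. □

**3.5. Strong duality for the three dual problems.** Combining Proposition 3.1 with Theorem 3.1 leads to the main result.

**Theorem 3.2.** Let $\Gamma$ be a nondegenerate family of continuous functions on powers of a connected open set $D\subseteq\mathbb R^d$. The following statements are equivalent.

(i) Every regular $\Gamma$-problem satisfies $v(P)=v(D_L)$.

(ii) Every regular $\Gamma$-problem satisfies
$$v(P)=v(D_L)=v(D_F)=v(D_{FL}),$$
and the three duals of Subsection 2.2 have optimal solutions.

(iii) Every local solution of a regular $\Gamma$-problem is global.

(iv) $\Gamma$ is nearly convex with respect to some operation on $D$.

(v) $\Gamma$ is $\mathcal C$-convex for some geodesic system $\mathcal C$ on $D$.

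**Proof.** Clearly (ii) implies (i). Each of (i) and (iii) implies (iv) by Proposition 3.1, and (iv) implies (v) by Theorem 3.1.

Assume (v). Taking the midpoint of one chosen curve for each pair of points gives (iv), so Lemma 3.4 is available. Any two feasible points are joined by a tuple of curves of $\mathcal C$. This tuple stays feasible, and the objective is convex along it. This proves (iii).

To prove (ii), let $\bar x$ solve a regular problem. By (v), the set $(f,g)(D^N)+\mathbb R_+^{1+k}$ is convex. Separate it from $(-\infty,v(P))\times(-\infty,0)^k$. By the Slater condition the coefficient of $f$ is positive, so there is $q\ge0$ with
$$f+q^Tg\ge f(\bar x)\ \text{ on }D^N,\qquad q^Tg(\bar x)=0.$$
By Lemma 3.4, for large $C$ the functions $f+C|\cdot-\bar x|^2$ and $q^Tg+C|\cdot-\bar x|^2$ are convex near $\bar x$. Their sum is minimal at $\bar x$. By the sum rule (Ref. 18, Theorem 23.8), the first has a subgradient $p=(p_1,\dots,p_N)$ at $\bar x$ such that $-p$ is a subgradient of the second.

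For each $i$ and $b\in D$ choose $\gamma_{i,b}\in\mathcal C$ from $\bar x_i$ to $b$. Define the separable function
$$u(y)=\sum_ip_i^T\gamma_{i,y_i}'(0).$$
With $\gamma=(\gamma_{i,y_i})_i$, convexity along $\gamma$ and the subgradient inequality give
$$f(y)-f(\bar x)\ge\lim_{t\downarrow0}\frac{f(\gamma(t))-f(\bar x)}t\ge p^T\gamma'(0)=u(y).$$
In the same way, $q^Tg(y)\ge-u(y)$. Therefore
$$-f^*(u)+\inf_{D^N}(u+q^Tg)\ge f(\bar x)=v(P).$$
By (2) and the comparison of objectives preceding it, all four values agree. Moreover $(u,q)$, $q$ and $u$ solve $(D_{FL})$, $(D_L)$ and $(D_F)$, respectively. □

For a single problem, the classical Lagrange and Fenchel dual values are not comparable (Ref. 2). For classes, and with separable dual variables, the relation between the two duals can be described exactly.

**Theorem 3.3.** Under the assumptions of Theorem 3.2, the equality $v(P)=v(D_F)$ holds for every regular $\Gamma$-problem if and only if (i)–(v) hold or all members of $\Gamma$ are separable.

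**Proof.** Necessity is Proposition 3.1 (iii). If (i)–(v) hold, the equality is part of (ii). If all members are separable, so is every objective $f$, and $u=f$ attains $v(P)$. □

The curves in (v) have further properties familiar from classical geodesics.

**Proposition 3.2.** Let the nondegenerate family $\Gamma$ be $\mathcal C$-convex.

(i) A nonconstant curve of $\mathcal C$ has nowhere vanishing velocity.

(ii) Every $\gamma\in\mathcal C$ has a Lipschitz derivative. If $\gamma$ runs in a compact set $K$, then $|\gamma''|\le C_K|\gamma'|^2$ a.e., with $C_K$ independent of $\gamma$.

(iii) If $\Gamma$ contains a function $\Psi\ge0$ on $D^2$ vanishing exactly on the diagonal, then any two points are joined by exactly one curve of $\mathcal C$.

**Proof.** If $\gamma'(t_0)=0$, apply Lemma 3.8 to the two subarcs issuing from $t_0$. This proves (i).

Since $\gamma(t)\in Z_{1/2}(\gamma(t-r),\gamma(t+r))$, inequality (4) gives
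$$|\Delta_r\gamma(t)|\le C|\gamma(t+r)-\gamma(t-r)|^2.$$
Dividing by $r^2$ and letting $r\downarrow0$ in the sense of distributions proves (ii).

If $\gamma,\tilde\gamma\in\mathcal C$ have the same endpoints, then $\Psi(\gamma(t),\tilde\gamma(t))$ is convex, nonnegative and zero at $t=0,1$. So it vanishes, which proves (iii). □

**Corollary 3.1.** Let $\Gamma$ be nondegenerate and $d=1$. Then (i)–(v) of Theorem 3.2 hold if and only if there is a $C^1$ diffeomorphism $s$ of $D$ onto an interval such that $f(s^{-1}(y_1),\dots,s^{-1}(y_n))$ is convex in $y$ for every $f\in\Gamma$.

**Proof.** Given $s$, the curves $s^{-1}((1-t)y_0+ty_1)$ form a suitable geodesic system.

Conversely, let $\gamma\in\mathcal C$ join $a$ to $b>a$. By Proposition 3.2, $\gamma'>0$. By (G2), the function $f(\gamma(y_1),\dots,\gamma(y_n))$ is convex on $[0,1]^n$. So $s=\gamma^{-1}$ has the required property on $[a,b]$.

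Proposition 3.2 (ii), applied to subarcs, gives $|(\log s')'|\le C_K$ a.e. on each compact interval $K\subseteq[a,b]$, independently of $a$ and $b$. Normalize $s$ affinely by $s(o)=0$ and $s'(o)=1$ at a fixed point $o$, and let $[a,b]$ increase to $D$. By the Arzelà-Ascoli theorem, a subsequence converges locally in $C^1$ to a function with positive derivative. The inverses converge locally uniformly, so convexity is preserved. □

**Remark 3.1.** With linear $u$ only, exactness of $(D_F)$ on the class would force ordinary convexity. Indeed, let $f\in\Gamma$ and $\varepsilon>0$. Lemma 3.1 (iii) with $y=x$ gives a regular problem with $x$ feasible and $v(P)\ge f(x)-\varepsilon$. Its classical Fenchel dual value is at most $f^{**}(x)$. Exactness would therefore imply $f=f^{**}$ on the domain of $f$.

**Remark 3.2.** Nondegeneracy cannot simply be omitted. Let $\Gamma=\{\rho\}$, where $\rho$ has compact level sets, a global minimizer $a$ and a nonglobal local minimizer. Every function in $\langle\Gamma\rangle_N$ is minimal at $(a,\dots,a)$. Hence (i) of Theorem 3.2 holds, whereas (iii) and (v) fail.

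We finish with an example showing that geodesic systems cannot be replaced in Theorem 3.2 by more familiar structures.

**Example 3.1.** Write the points of $D=\mathbb R^3$ as $(\xi,z)$ with $\xi\in\mathbb R^2$, and put
$$A_1=\xi_1^2,\quad A_2=\xi_2^2,\quad B_1=\xi_1^2+\xi_2^2,\quad B_2=\tfrac43(\xi_1^2+\xi_1\xi_2+\xi_2^2).$$
Then $A_i\le B_l$ for all $i,l$. For instance, $B_2-A_1=\frac13(\xi_1+2\xi_2)^2$. Let $\Gamma$ consist of
$$\pm\xi_1,\quad\pm\xi_2,\quad z-A_i(\xi),\quad B_l(\xi)-z\qquad(i,l=1,2)$$
and $\rho=|\xi|^2+\max\{z-A_1(\xi),B_1(\xi)-z\}$. This family is nondegenerate. The curves
$$\xi(t)=\xi^0+tv,\qquad z(t)=z^0+tw+t^2\max\{v_1^2,v_2^2\}$$
form a geodesic system along which all members of $\Gamma$ are convex. Hence every regular $\Gamma$-problem has strong duality, whatever the number of its nonconvex quadratic constraints.

No quadratic form $Q$ satisfies $A_i\le Q\le B_l$ for all $i,l$. Indeed, $A_1,A_2\le Q\le B_1$ gives $Q(1,0)=Q(0,1)=1$. The nonnegative form $Q-A_1$ vanishes at $(1,0)$, so it has no mixed term. Thus $Q=B_1$. But $B_1(1,-1)=2>4/3=B_2(1,-1)$.

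Suppose $\Gamma$ were convex along the geodesics of an affine connection, for example that of a Riemannian metric. Along the geodesic leaving the origin with velocity $(v,0)$ we would have $\xi''=0$ and $z''(0)=2Q(v)$, with $Q$ a quadratic form. Convexity would give $A_i\le Q\le B_l$, which is impossible.

Nor can a homeomorphism of $D$ onto an open convex subset of $\mathbb R^3$ make $\Gamma$ convex. In the new coordinates $\xi$ would be affine of rank two and $z-A_1(\xi)$ would be convex. By Alexandrov's theorem, $z$ would have a second order expansion at some point. Its quadratic part, composed with a linear right inverse of the linear part of $\xi$, would again be such a form $Q$.

## 4. Conclusions

In Ref. 1 near convexity served as a sufficient condition for strong duality. For nondegenerate classes of continuous problems, Theorem 3.2 shows that it is also necessary once the operation is left free, and that it is equivalent to convexity along a geodesic system. Within this setting, any notion of generalized convexity which guarantees Lagrange duality for all regular problems of a class is therefore a special case of Definition 3.2. The same condition governs the Fenchel-Lagrange dual with separable dual variables and, apart from separable families, the Fenchel dual.

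Our results do not cover discontinuous or extended-valued data. They also do not cover duality phenomena limited to a bounded number of constraints, such as the S-lemma. Two further questions remain open here: whether the smoothness in the nondegeneracy condition can be removed, and whether one can always choose a geodesic system with exactly one curve between any two points.

## References

1. BOŢ, R. I., KASSAY, G., and WANKA, G., *Strong duality for generalized convex optimization problems*, Journal of Optimization Theory and Applications, Vol. 127, pp. 45–70, 2005.
2. WANKA, G., and BOŢ, R. I., *On the relations between different dual problems in convex mathematical programming*, Operations Research Proceedings 2001, Springer-Verlag, Heidelberg, pp. 255–262, 2002.
3. FAN, K., *Minimax theorems*, Proceedings of the National Academy of Sciences of the USA, Vol. 39, pp. 42–47, 1953.
4. FRENK, J. B. G., and KASSAY, G., *On classes of generalized convex functions, Gordan-Farkas type theorems and Lagrangian duality*, Journal of Optimization Theory and Applications, Vol. 102, pp. 315–343, 1999.
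5. PÁLES, Z., *A maximum theorem for generalized convex functions*, arXiv:2112.10181, 2021.
6. BEN-TAL, A., *On generalized means and generalized convex functions*, Journal of Optimization Theory and Applications, Vol. 21, pp. 1–13, 1977.
7. LI, D., WU, Z. Y., LEE, H. W. J., YANG, X. M., and ZHANG, L. S., *Hidden convex minimization*, Journal of Global Optimization, Vol. 31, pp. 211–233, 2005.
8. RAPCSÁK, T., *Geodesic convexity in nonlinear optimization*, Journal of Optimization Theory and Applications, Vol. 69, pp. 169–183, 1991.
9. KOLMOGOROV, V., THAPPER, J., and ŽIVNÝ, S., *The power of linear programming for general-valued CSPs*, SIAM Journal on Computing, Vol. 44, pp. 1–36, 2015.
10. BODIRSKY, M., JONSSON, P., and VON OERTZEN, T., *Essential convexity and complexity of semi-algebraic constraints*, Logical Methods in Computer Science, Vol. 8, No. 4, 2012.
11. DESCOMBES, D., and LANG, U., *Convex geodesic bicombings and hyperbolicity*, Geometriae Dedicata, Vol. 177, pp. 367–384, 2015.
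12. BASSO, G., *Extending and improving conical bicombings*, L'Enseignement Mathématique, Vol. 70, pp. 165–196, 2024.
13. DA LIO, F., and RIVIÈRE, T., *Three-term commutator estimates and the regularity of 1/2-harmonic maps into spheres*, Analysis & PDE, Vol. 4, pp. 149–190, 2011.
14. BOURGAIN, J., BREZIS, H., and MIRONESCU, P., *Another look at Sobolev spaces*, Optimal Control and Partial Differential Equations, IOS Press, Amsterdam, pp. 439–455, 2001.
15. MOREAU, J. J., *Inf-convolution, sous-additivité, convexité des fonctions numériques*, Journal de Mathématiques Pures et Appliquées, Vol. 49, pp. 109–154, 1970.
16. CELLINA, A., and LASOTA, A., *A new approach to the definition of topological degree for multi-valued mappings*, Atti della Accademia Nazionale dei Lincei, Rendiconti, Vol. 47, pp. 434–440, 1969.
17. MA, T. W., *Topological degrees of set-valued compact fields in locally convex spaces*, Dissertationes Mathematicae, Vol. 92, 1972.
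18. ROCKAFELLAR, R. T., *Convex Analysis*, Princeton University Press, Princeton, New Jersey, 1970.
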